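\documentclass[a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Pk}{\mbox{\rm (P$_\kappa$)}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Uad}{\mathcal{U}_{ad}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\sign}{\operatorname{sign}}

\begin{document}

\title{Growing Supports and a Sharp Shutdown Bound for Infinite Horizon Semilinear Parabolic Control Problems with a Large Sparsity Parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite horizon control problems for semilinear parabolic equations with the control cost $\kappa\|u\|_{L^1(0,\infty;L^2(\omega))}$ and ball or box constraints are considered. For a class of nonlinearities that are monotone near zero and near infinity, Casas and Kunisch proved that the optimal controls vanish after a finite time. We determine how fast this time can grow as $\kappa\to\infty$. Under their assumptions it is bounded, for large $\kappa$, by a nondecreasing function $\rho$ with $\int_1^\infty\rho(\kappa)\kappa^{-2}\dd\kappa<\infty$. Conversely, every such $\rho$ is a lower bound for large $\kappa$ in some smooth autonomous problem in one space dimension. Along a sequence $\kappa_i=2^i+O(1)$ it even bounds from below the measure of the set of times at which the control acts. For each even $k\ge4$ we also construct a cubic nonlinearity with space dependent coefficients for which this measure has exact order $\kappa^{1/2-1/k}$. In all the examples the equation has a degenerate steady state, and the optimal controls have amplitude of order $\kappa^{-1/2}$.
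\end{abstract}

\section{Introduction}

This paper examines how far the sparsity results of Casas and Kunisch \cite{CK22} for infinite horizon problems can be improved. They show that an $L^1$ cost in time switches the optimal control off in finite time, whereas a quadratic cost would merely make it small. No estimate of this time is given. One may expect a larger weight of the $L^1$ cost to shorten the period in which the control acts. We show that this period can instead tend to infinity, and we find the exact limit on the growth of the shutdown time.

For standard elliptic and finite horizon parabolic problems the optimal control is zero once the weight is large enough; see \cite{Sta09}, and \cite{CHW17} for the functional used here. On an infinite horizon the zero control can have infinite cost, so that the control has to act whatever its price. Finite time shutdown was obtained for polynomial nonlinearities in \cite{CK17} and for general ones in \cite{CK22}. Later work treats, among other topics, sparse controls with finitely many actuators \cite{CK24} and second order conditions for monotone equations without control cost \cite{CJ26}. For finite dimensional systems we refer to \cite{KKR17,OIN26} and to Agrachev and Kazandjian \cite{AK24}. The last authors study linear systems with a pure $L^1$ cost. They obtain compactly supported controls in the hyperbolic case, and non-hyperbolic examples in which the infimum is approached only as the duration tends to infinity. We know of no earlier upper or lower growth estimate for the shutdown time, or for the size of the support, in the large weight limit of the problem below.

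The problem of \cite{CK22} reads
\[
\Pk\qquad \min_{u\in\Uad}\ E(u)+\kappa j(u),\qquad E(u)=\frac12\|y_u-y_d\|^2_{L^2(Q)},\quad j(u)=\int_0^\infty\|u(t)\|_{L^2(\omega)}\dd t,
\]
where $Q=\Omega\times(0,\infty)$, $\Uad=\{u\in L^\infty(0,\infty;L^2(\omega)):u(t)\in\K\text{ for a.a. }t\}$, and $y_u$ solves
\begin{equation}
y_t-\Delta y+ay+f(x,t,y)=g+u\chi_\omega\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\partial\Omega\times(0,\infty),\qquad y(0)=y_0.
\label{state}
\end{equation}
Throughout, $\K$ is one of the sets
\begin{align}
&\K=\{v\in L^2(\omega):\|v\|_{L^2(\omega)}\le\gamma\},\quad 0<\gamma<\infty,\label{ball}\\
&\K=\{v\in L^2(\omega):\alpha\le v\le\beta\text{ a.e.}\},\quad -\infty<\alpha<0<\beta<\infty.\label{box}
\end{align}
We call $S(u)=\{t>0:u(t)\ne0\}$ the active set of $u$, and $T(u)=\inf\{T\ge0:u(t)=0\text{ for a.a. }t>T\}$ its shutdown time. Clearly $|S(u)|\le T(u)$.

The possible growth of these quantities is governed by the condition
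\begin{equation}
\int_1^\infty\frac{\rho(\kappa)}{\kappa^2}\dd\kappa<\infty
\label{test}
\end{equation}
on nondecreasing functions $\rho:[1,\infty)\to(0,\infty)$. The following statements concern all solutions $u$ of \Pk{} for large $\kappa$.
\begin{itemize}
\item Under the assumptions of \cite{CK22}, $T(u)\le\rho(\kappa)$ for some $\rho$ satisfying \eqref{test} (Theorem \ref{Tupper}).
\item For every even $k\ge4$ there is an autonomous problem with a cubic nonlinearity in which $|S(u)|$ has exact order $\kappa^{1/2-1/k}$ (Theorem \ref{Tcubic}).
\item For every $\rho$ satisfying \eqref{test} there is a smooth autonomous problem in which $T(u)\ge\rho(\kappa)$ and $|S(u)|\ge c\sqrt\kappa$. Along a sequence $\kappa_i=2^i+O(1)$ we also have $|S(u)|\ge\rho(\kappa_i)$ (Theorem \ref{Tsmooth}).
\end{itemize}
Thus the rate $\kappa/\log^2\kappa$ occurs, while $\kappa/\log\kappa$ is never a lower bound for all large $\kappa$. In the examples $\Omega=(0,\pi)$, $\omega=(0,\pi/2)$, $g=y_d=0$, the nonlinearity depends on $x$, and there is a degenerate steady state. The optimal controls have amplitude of order $\kappa^{-1/2}$, so a large sparsity parameter makes them small rather than sparse.

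Here is an informal explanation, which is not used in the proofs. The state must be pushed along a curve of steady or nearly steady states. Since the control acts on half of the domain, it bends the state away from this curve, and the nonlinearity is chosen so that the bending lowers the efficiency of the control. To leading order, $j(u)$ then equals a constant plus a positive multiple of $\iint\e^{-|t-\tau|}m(t)m(\tau)\dd t\dd\tau$, where $m$ is the amplitude. The $L^1$ cost therefore hides a quadratic one. Slow motion along steady states is the quasi-static deformation that Coron and Tr\'elat \cite{CT04} used to prove controllability; here it is forced by optimality. That an exponential kernel favors action at a steady rate is known from optimal trade execution \cite{OW13}. Finding a singular control from the second derivative of the switching function is classical \cite{Kel64}.

The plan is the following. Section 2 recalls what is needed from \cite{CK22} and proves the upper bound. Section 3 introduces a class of model problems. Their optimality system is analyzed in Section 4, which leads to an approximate feedback law. The examples are constructed in Section 5.

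\section{An Upper Bound for the Shutdown Time}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and add the subscript $\omega$ for those of $L^2(\omega)$. The hypotheses of \cite{CK22} are as follows.

\medskip\noindent{\bf Assumption (A).} The domain $\Omega\subset\mathbb R^n$, $n\le3$, is bounded and Lipschitz, and $\omega\subset\Omega$ has positive measure. Further, $a,y_0\in L^\infty(\Omega)$, $0\le a\not\equiv0$, $y_d\in L^2(Q)$, and $g\in L^2(Q)\cap L^\infty(0,\infty;L^2(\Omega))$. The Carath\'eodory function $f$ is $C^1$ in $y$. There are $0<m_f<M_f$, $\delta_f>0$, $\hat f\in C^1(\mathbb R)$, and constants $C_M$ such that for a.a.\ $(x,t)$
\begin{align*}
&f(x,t,0)=0,\qquad |f_y(x,t,y)|\le C_M\ \text{ if }|y|\le M,\ \text{ for every }M>0,\\
&f_y(x,t,y)\ge0\ \text{ if }|y|<m_f\text{ or }|y|\ge M_f,\\
&\delta_f|\hat f(y)|\le|f(x,t,y)|\le|\hat f(y)|,\quad\sign\hat f(y)=\sign f(x,t,y)=\sign y,\quad\hat f'(y)\ge0\ \text{ if }|y|\ge M_f.
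\end{align*}
Finally, some $u\in\Uad$ is feasible, which means that $E(u)+j(u)<\infty$.
\medskip

Under (A), the following facts are proved in \cite[Sections 2, 4, 5]{CK22}. Equation \eqref{state} has a unique solution, which is bounded on finite time intervals. Problem \Pk{} has a solution for every $\kappa>0$. For each solution $u$, with state $y$, there is an adjoint state $\varphi$ such that
\begin{align}
&-\varphi_t-\Delta\varphi+a\varphi+f_y(x,t,y)\varphi=y-y_d\ \text{ in }Q,\qquad\partial_n\varphi=0,\label{adj}\\
&y,\varphi\in L^2(0,\infty;H^1(\Omega))\cap C([0,\infty);L^2(\Omega)),\qquad\|y(t)\|+\|\varphi(t)\|\to0\ \text{ as }t\to\infty,\label{decay}\\
&u(t)\text{ minimizes }v\mapsto(\varphi(t),v)_\omega+\kappa\|v\|_\omega\text{ over }\K\text{ for a.a. }t.\label{minp}
\end{align}
Condition \eqref{minp} is the pointwise form of the multiplier rule in \cite[Theorem 5.1]{CK22}. It gives $u(t)=0$ whenever $\|\varphi(t)\|_\omega<\kappa$.

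\begin{theorem}\label{Tupper}
Assume (A). There are $\kappa_0\ge1$ and a nondecreasing function $\rho$ satisfying \eqref{test} such that $T(u)\le\rho(\kappa)$ for all $\kappa\ge\kappa_0$ and all solutions $u$ of \Pk. In particular, $T(u)=o(\kappa)$. If the zero control is feasible, then it is the only solution for large $\kappa$.
\end{theorem}

\begin{proof}
{\em Step 1 - $T(u)\le C(1+E(u))$.} With $C_1=C_{M_f}/m_f$ we have $f_y(x,t,y)\ge-C_1|y|$, and hence $f(x,t,y)y\ge-C_1|y|^3$. Since $H^1(\Omega)\subset L^4(\Omega)$, there are $\lambda,r_0>0$ such that
\begin{equation}
\int_\Omega\big(|\nabla z|^2+az^2-C_1|y|z^2\big)\dd x\ge\lambda\|z\|^2\quad\text{if }z\in H^1(\Omega)\text{ and }\|y\|\le r_0.
\label{coer}
\end{equation}
Fix $T_1$ with $\|g\|_{L^2(\Omega\times(T_1,\infty))}\le\sqrt{2\lambda}\,r_0/4$. Let $u$ solve \Pk, with state $y$. By Chebyshev's inequality there is $t_1\in[T_1,C_2(1+E(u))]$ with $\|y(t_1)\|\le r_0/4$. Here and below the constants do not depend on $\kappa$ or $u$.

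Let $v\in\Uad$ agree with $u$ on $(0,t_1)$. For $t\ge t_1$, and as long as $\|y_v\|\le r_0$, inequality \eqref{coer} yields
\begin{equation}
\|y_v(t)\|\le\frac{r_0}4\e^{-\lambda(t-t_1)}+\int_{t_1}^t\e^{-\lambda(t-\tau)}\big(\|g\|+\|v\|_\omega\big)\dd\tau\le\frac{r_0}2+\int_{t_1}^\infty\|v\|_\omega\dd\tau.
\label{small}
\end{equation}
For $v=u\chi_{(0,t_1)}$ this holds for all $t\ge t_1$, and the first inequality bounds $y_v$ in $L^2(\Omega\times(t_1,\infty))$. Comparing the costs of $u$ and $v$, we get
\[
\frac12\int_{t_1}^\infty\|y-y_d\|^2\dd t+\kappa\int_{t_1}^\infty\|u\|_\omega\dd t\le C_3.
\]
If $\kappa>2C_3/r_0$, then \eqref{small} with $v=u$ shows that $\|y(t)\|<r_0$ for all $t\ge t_1$. From \eqref{adj}, \eqref{decay}, and \eqref{coer} we then obtain
\[
\|\varphi(t)\|\le\int_t^\infty\e^{-\lambda(\tau-t)}\|y-y_d\|\dd\tau\le\sqrt{C_3/\lambda}\qquad\text{for }t\ge t_1.
\]
Hence $T(u)\le t_1\le C_2(1+E(u))$ for large $\kappa$.

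If $E(0)<\infty$, then $E(u)\le E(0)$, so $t_1$ is bounded. As $f_y\ge-C_{M_f}$, Gronwall's lemma bounds $\|\varphi\|$ on $[0,t_1]$ uniformly in $\kappa$. This proves the last assertion.

{\em Step 2 - Growth of $E(u)$.} For $i\ge0$ choose a solution $u_i$ for $\kappa=2^i$, and set $E_i=E(u_i)$, $j_i=j(u_i)$. If $u$ solves \Pk{} with $\kappa<2^i$, the optimality of $u$ and of $u_i$ gives
\[
\kappa\big(j(u)-j_i\big)\le E_i-E(u)\le2^i\big(j(u)-j_i\big).
\]
Therefore $j(u)\ge j_i$ and $E(u)\le E_i$. In particular $0\le E_{i+1}-E_i\le2^{i+1}(j_i-j_{i+1})$, and so
\[
\sum_{i\ge0}2^{-i}E_i=2E_0+\sum_{i\ge0}2^{-i}(E_{i+1}-E_i)\le2E_0+2j_0.
\]
The function $\rho(\kappa)=C_2(1+E_i)$ for $2^{i-1}\le\kappa<2^i$ has the required properties. Finally, $\rho(\kappa)/\kappa\le\int_\kappa^\infty\rho(\tau)\tau^{-2}\dd\tau\to0$.
\end{proof}

\section{Auxiliary Model Problems}

From now on $\Omega=(0,\pi)$, $\omega=(0,\pi/2)$, and $g=y_d=0$. Let $A=-\partial_x^2$ with Neumann conditions, and set
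\[
b(x)=\cos x,\qquad\av v=\frac1\pi\int_\Omega v\dd x,\qquad\Pi v=v-\av v.
\]
We use the norms $\|v\|_\theta=\|(1+A)^{\theta/2}v\|$. For $0\le\theta\le1$ they are equivalent to those of $H^\theta(\Omega)$, and $\|vz\|_\theta\le C\|v\|_1\|z\|_\theta$. Cosine series show that $\|\chi_\omega\|_{1/3}<\infty$ and that, for $\theta'\ge\theta$,
\begin{equation}
\|\e^{-tA}\Pi v\|_{\theta'}\le Ct^{-(\theta'-\theta)/2}\e^{-t/2}\|v\|_\theta,\qquad\|\e^{-tA}\Pi v\|_1\le Ct^{-3/4}\e^{-t/2}\|v\|_{L^1(\Omega)}.
\label{semi}
\end{equation}
The words even and odd refer to the reflection $x\mapsto\pi-x$, which commutes with $A$. The function $b$ is odd, $Ab=b$, and $\int_\omega b\dd x=1$. For even $v$ we have $\int_\omega v\dd x=\frac12\int_\Omega v\dd x$.

We start from an equation with an explicit curve of steady states. For $0<\delta\le1/10$ let
\begin{equation}
F_0(x,y)=-\delta y^2\cos x+2\delta^2y^3\sin^2x,\qquad Y_0(x,s)=\frac{s}{\sqrt{1+\delta^2s^2}-\delta s\cos x}.
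\label{base}
\end{equation}
Then $\av{Y_0(\cdot,s)}=s$ and $\partial_xY_0=-\delta Y_0^2\sin x$. Hence $Y_0(\cdot,s)\in D(A)$, and a second differentiation gives $AY_0+F_0(\cdot,Y_0)=0$. We fix a number $C_0$ such that $(F_0,Y_0)$ satisfies \eqref{M2} below with $C_0/2$ in place of $C_0$ for all these $\delta$.

\begin{definition}
A model with parameter $\delta$ consists of $F\in C^\infty(\bar\Omega\times\mathbb R)$, $Y\in C^\infty(\bar\Omega\times[0,4])$, and $h\in C^\infty([0,4])$ with the following properties. We have $F(x,y)=ay+f(x,y)$, where $a>0$ is constant and $f$ satisfies the conditions imposed on it in (A). Moreover,
\begin{align}
&Y(\cdot,s)\in D(A),\quad\av{Y(\cdot,s)}=s,\quad Y(\cdot,0)=0,\quad AY+F(\cdot,Y)=h(s),\label{M1}\\
&\|F+\delta by^2\|_{C^3(\bar\Omega\times[-5,5])}+\|Y-s-\delta bs^2\|_{C^3(\bar\Omega\times[0,4])}\le C_0\delta^2,\label{M2}\\
&|h|,|h'|,|h''|\le\delta^4,\quad h\ge0,\quad h(1)=0,\quad h>0\text{ on }(0,1)\cup(2,4].\label{M3}
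\end{align}
The initial state of the model is $y_0=Y(\cdot,3)$.
\end{definition}

In the rest of the paper $c$, $C$, and the constants in $O(\cdot)$ are absolute. We assume $\delta\le\delta_0$, where the absolute constant $\delta_0$ is decreased finitely many times. The constants $c_*$, $C_*$, and the meaning of ``large $\kappa$'', may depend on the model and on $\K$, but not on the solution considered. We omit the argument $x$ of $F$.

A state is decomposed as
\[
s(t)=\av{y(t)},\qquad y(t)=Y(\cdot,s(t))+w(t),\qquad\av{w(t)}=0.
\]
Thus $s(0)=3$ and $w(0)=0$. Functions of $s$ are evaluated at $s(t)$. With $G=F(y)-F(Y)$, the state equation and \eqref{M1} give
\begin{equation}
s'=\av{u\chi_\omega}-h-\av G,\qquad w_t+Aw=\Pi(u\chi_\omega)-\Pi G-(Y_s-1)s'.
\label{sw}
\end{equation}
Suppose that $0\le s\le4$ and $|y|\le5$. Then \eqref{M2} implies $\|G\|_\theta\le C\delta\|w\|_\theta$ for $\theta=0,1$, and $\|Y_s-1\|_1\le C\delta$. Since $(Aw,w)\ge\|w\|^2$, we get
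\[
\frac{\mathrm d}{\mathrm dt}\|w\|\le-\frac12\|w\|+2\|u\|_\omega+C\delta h.
\]
Consequently, for a suitable absolute constant $C_V$,
\begin{equation}
V=s+C_V\delta\|w\|\quad\text{satisfies}\quad V'\le\av{u\chi_\omega}+C\delta\|u\|_\omega-\frac h2.
\label{V}
\end{equation}
Let $\gamma_0>0$ be the largest number such that the constant function $-\gamma_0$ belongs to $\K$.

\begin{lemma}\label{Lapriori}
For each model there is $\gamma_*\in(0,\delta]$ such that the following holds if $\|v\|_\omega\le\gamma_*$ for all $v\in\K$. There is a feasible control, so that (A) is satisfied. For large $\kappa$, every solution of \Pk{} satisfies $0\le s\le3$, $0\le y\le4$, and $\varphi\ge0$. Moreover, $\|\varphi(t)\|\le C_*$ whenever $s(t)\le1/2$.
\end{lemma}

\begin{proof}
Fix $\sigma>0$ with $4\sigma<\min\{m_f,1\}$. Let $h_0>0$ be the minimum of $h$ on $J=[\sigma,3/4]\cup[5/2,4]$. Take $\gamma_*\le\delta\sigma$ so small that \eqref{V} gives $V'\le-h_0/4$ whenever $s\in J$.

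{\em Step 1 - Arbitrary controls in $\Uad$.} Let $[0,t_1)$ be the maximal interval on which $\sigma<s<7/2$ and $\|w\|_{L^\infty}<s/4$. There $|y|\le5$, and $h\le\delta^4s$ because $h(0)=0$. Hence $|s'|\le C\delta s$, and the right hand side of the equation for $w$ has $L^2$ norm at most $C\delta s$. By \eqref{semi},
\[
\|w(t)\|_1\le C\delta s(t)\int_0^t\tau^{-1/2}\e^{-\tau/2+C\delta\tau}\dd\tau\le C\delta s(t).
\]
Therefore $\|w\|_{L^\infty}\le s/8$, $|y-s|\le s/4$, and $0\le V-s\le1/8$. As $V(0)=3$ and $V$ decreases when $V\ge11/4$, we have $s\le V\le3$. So either $t_1=\infty$, or $s(t_1)=\sigma$ and $0\le y(t_1)\le2\sigma$.

In the second case we use that $F(y)/y\ge a$ for $0<|y|\le4\sigma$. For $t\ge t_1$, and as long as $|y|\le4\sigma$, the comparison principle gives
\[
|y(t)|\le2\sigma\e^{-a(t-t_1)}+\int_{t_1}^t\e^{-(t-\tau)(A+a)}\big(|u|\chi_\omega\big)\dd\tau\le2\sigma+C(1+a^{-1})\gamma_*.
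\]
After decreasing $\gamma_*$, the last expression is below $4\sigma$, and the estimate holds for all $t\ge t_1$.

For $u=-\gamma_0$ we have $V'\le-\gamma_0/4$ on $(0,t_1)$, so $t_1<\infty$. If this control is switched off at $t_1$, the state decays exponentially. This provides a feasible control.

{\em Step 2 - Optimal controls.} Now $t_1<\infty$ by \eqref{decay}. For $t\ge t_1$ we have $F_y(y)\ge a$, and hence $\|\varphi(t)\|\le4\sigma\sqrt\pi/a$. Let $t_2$ be the first time at which $s=1/2$. Then $V(t_2)\le5/8$, so $s\in J$ and $V'\le-h_0/4$ on $(t_2,t_1)$. Thus $t_1-t_2\le4/h_0$, and Gronwall's lemma yields $\|\varphi\|\le C_*$ on $[t_2,\infty)$.

For large $\kappa$ it follows that $u=0$ after $t_2$. Hence $y\ge0$ also after $t_1$. Testing \eqref{adj} with the negative part $\varphi^-$ shows that $\|\varphi^-\|$ is nondecreasing on $[t_1,\infty)$. By \eqref{decay} it vanishes there, and the comparison principle gives $\varphi\ge0$ on $[0,t_1]$.
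\end{proof}

Until the end of Section 4, $\K$ is as in Lemma \ref{Lapriori}, $\kappa$ is large, and $u$ solves \Pk. By parabolic regularity, $y,\varphi\in H^1(0,T;L^2(\Omega))\cap L^2(0,T;D(A))$ for all $T<\infty$. The next lemma states that the Hamiltonian vanishes.

\begin{lemma}\label{Lham}
Let $\Xi(t)=\max_{v\in\K}\{-(\varphi(t),v)_\omega-\kappa\|v\|_\omega\}\ge0$. For all $t\ge0$,
\begin{equation}
\frac12\|y\|^2=(\varphi_x,y_x)+(\varphi,F(y))+\Xi.
\label{ham}
\end{equation}
\end{lemma}

\begin{proof}
Since $\K$ is bounded, $\Xi$ is locally absolutely continuous. By \eqref{minp}, $\Xi(\tau)\ge-(\varphi(\tau),u(t))_\omega-\kappa\|u(t)\|_\omega$, with equality at $\tau=t$. Hence $\Xi'=-(\varphi_t,u)_\omega$ a.e. The derivative of the right hand side of \eqref{ham} is therefore
\[
(\varphi_t,Ay+F(y)-u\chi_\omega)+(A\varphi+F_y(y)\varphi,y_t)=-(\varphi_t,y_t)+(\varphi_t+y,y_t)=(y,y_t).
\]
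So the two sides differ by a constant. By \eqref{decay}, both tend to zero along a sequence of times tending to $\infty$.
\end{proof}

We measure the control by its amplitude $m(t)=-\frac2\pi\int_\omega u(t)\dd x$, so that $\av{u\chi_\omega}=-m/2$.

\begin{lemma}\label{Lshape}
We have $\|\Pi\varphi(t)\|_1\le C(1+\delta\av{\varphi(t)})$ for all $t$, and $\|\varphi(0)\|\le C_*$. For a.a.\ $t$,
\begin{equation}
0\le m\le\gamma_0,\qquad\|u+m\|_{H^1(\omega)}\le C\delta m,\qquad m\ge\gamma_0/2\ \text{ if }\|\varphi\|_\omega>\kappa.
\label{shape}
\end{equation}
\end{lemma}

\begin{proof}
Since $\varphi\ge0$, the mean $\Phi=\av\varphi$ satisfies $\Phi'=\av{F_y(y)\varphi}-s\le C\delta\Phi$. Hence
\[
\|(y-F_y(y)\varphi)(\tau)\|_{L^1(\Omega)}\le C+C\delta\e^{C\delta(\tau-t)}\Phi(t)\qquad\text{for }\tau\ge t.
\]
The first claim follows from \eqref{semi} and $\Pi\varphi(t)=\int_t^\infty\e^{-(\tau-t)A}\Pi(y-F_y(y)\varphi)\dd\tau$. At $t=0$, \eqref{ham} and \eqref{M1} give $\pi h(3)\Phi(0)\le\frac12\|y_0\|^2$, which proves the second.

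Let $u(t)\ne0$. Then $\|\varphi\|_\omega\ge\kappa$. For large $\kappa$ this implies $\Phi\ge1/\delta$, and so $\|\Pi\varphi\|_1\le C\delta\Phi$. By \eqref{minp}, $u$ is the projection of $-\lambda\varphi$ onto $\K$, where $\lambda=\|u\|_\omega/\kappa$. In case \eqref{ball}, $u$ is a negative multiple of $\varphi$. In case \eqref{box}, $u=\max\{\alpha,-\lambda\varphi\}$, and either $u\equiv\alpha$ or $m\ge\lambda\min_{\bar\omega}\varphi\ge\lambda\Phi/2$. In all cases $0<m\le\gamma_0$ and $\|u_x\|_\omega\le C\delta m$. Poincar\'e's inequality gives the second estimate in \eqref{shape}.

If $\|\varphi\|_\omega>\kappa$, small negative multiples of $\varphi$ make the function in \eqref{minp} negative, so $u\ne0$. Moreover $\|\lambda\varphi\|_\omega>\|u\|_\omega$, so $-\lambda\varphi\notin\K$. Thus $\|u\|_\omega=\gamma$ or $\min_{\bar\omega}u=\alpha$, respectively, and $m\ge(1-C\delta)\gamma_0$.
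\end{proof}

\section{Analysis of the Optimality System}

We normalize the adjoint state by
\[
\frac1\eps=\max\Big\{\kappa,\max_{t\ge0}\|\varphi(t)\|_\omega\Big\},\qquad p=\eps\varphi,\qquad P=\av p,\qquad r=\|p\|_\omega\le1.
\]
It will turn out that $\eps=1/\kappa$. We may assume $\eps\le\min\{\delta^4,\delta^2\gamma_0^2\}$. Lemma \ref{Lshape} gives $\|p-P\|_1\le C(\eps+\delta P)$. Together with the adjoint equation, this implies
\begin{equation}
0\le P\le1,\qquad\|p-P\|_1\le C\delta,\qquad r=\sqrt{\pi/2}\,P+O(\delta),\qquad|P'|\le C\delta.
\label{P}
\end{equation}
The leading terms of our expansions are expressed by the averages
\[
\zeta_-(t)=\int_0^t\e^{-(t-\tau)}m(\tau)\dd\tau,\qquad\zeta_+(t)=\int_t^\infty\e^{-(\tau-t)}m(\tau)\dd\tau.
\]
The errors have to be measured locally in time. For this purpose we set
\[
d(s)=\frac{\eps+h(s)+|h'(s)|}{\delta^2},\qquad N(t)=\operatorname*{ess\,sup}_{\tau>0}\ \e^{-|t-\tau|/4}\big(m(\tau)+d(s(\tau))\big).
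\]
Then $N(\tau)\le\e^{|t-\tau|/4}N(t)$, so $N$ is continuous. Moreover,
\[
\eps\le N\le1,\qquad m\le N\text{ a.e.},\qquad\zeta_\pm\le\tfrac43N,\qquad\eps+h+|h'|\le\delta^2N.
\]
We write $v=O_\theta(N)$ if $\|v(t)\|_\theta\le CN(t)$ for a.a.\ $t$, and similarly for other bounds. If $R=O_\theta(N)$ and $\theta\le\theta'<\theta+2$, then \eqref{semi} gives
\begin{equation}
\Big\|\int_0^t\e^{-(t-\tau)A}\Pi R(\tau)\dd\tau\Big\|_{\theta'}+\Big\|\int_t^\infty\e^{-(\tau-t)A}\Pi R(\tau)\dd\tau\Big\|_{\theta'}\le CN(t).
\label{conv}
\end{equation}

\subsection{Expansion of the state}

Let $w_0(t)=-\int_0^tm(\tau)\e^{-(t-\tau)A}\Pi\chi_\omega\dd\tau$. This function is odd, since $\Pi\chi_\omega$ is odd. From \eqref{conv} and $(b,\Pi\chi_\omega)=1$ we get
\begin{equation}
w_0=O_{13/6}(N),\qquad\partial_tw_0=O_{1/6}(N),\qquad(b,w_0)=-\zeta_-,\qquad(b,\partial_tw_0)=\zeta_--m.
\label{w0}
\end{equation}

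\begin{lemma}\label{Lstate}
The state satisfies
\[
s'=-\frac m2+O(\delta N),\qquad w=w_0+O_{13/6}(\delta N),\qquad y_t=-\frac m2+\partial_tw_0+O_{1/6}(\delta N).
\]
\end{lemma}

\begin{proof}
By \eqref{sw}, $|s'+m/2|\le\delta^2N+C\delta\|w\|$, and
\[
(w-w_0)_t+A(w-w_0)=R:=\Pi\big((u+m)\chi_\omega\big)-\Pi G-(Y_s-1)s'.
\]
Extending $u+m$ evenly to $\Omega$ and using \eqref{shape}, we find $\|(u+m)\chi_\omega\|_{1/3}\le C\delta m$. Thus $\|R\|_{1/3}\le C\delta(N+\|w\|_1)$. The number $W=\sup_t\|w(t)\|_1/N(t)$ is finite, because $N\ge\eps$ and the right hand sides in \eqref{sw} are bounded in $L^2(\Omega)$. By \eqref{conv}, $W\le C+C\delta W$, so $W\le C$. Hence $R=O_{1/3}(\delta N)$, and the first two claims follow. The equation above then gives $(w-w_0)_t=O_{1/6}(\delta N)$. The third claim follows from $y_t=Y_ss'+w_t$.
\end{proof}

In particular $\|y\|_1\le C$ and $|s'|\le N$. Since $d$ has Lipschitz constant $2\delta^2$, for all $t,\tau\ge0$ we have
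\begin{equation}
|s(\tau)-s(t)|\le4\e^{|t-\tau|/4}N(t),\qquad d(s(\tau))\le d(s(t))+8\delta^2\e^{|t-\tau|/4}N(t).
\label{slow}
\end{equation}

\subsection{Expansion of the adjoint state}

We introduce the switching function $\psi=r^2/2$ and the two functions of $s$
\begin{equation}
H(s)=\frac{\pi h(s)}{\|Y_s(\cdot,s)\|_\omega},\qquad D(s)=\frac\eps2\|Y(\cdot,s)\|^2-H(s).
\label{D}
\end{equation}
By \eqref{M2} and \eqref{M3}, they satisfy $h\le H\le3h$, $|D'|\le C\delta^2d$, and $|D''|\le C\delta^4$.

\begin{lemma}\label{Lthree}
The function $\psi$ is of class $C^1$ with Lipschitz derivative, and
\begin{align}
\psi'&=\delta P^2(\zeta_--\zeta_+)+O(\delta^2N)&&\text{for all }t,\label{I1}\\
\psi''&=\delta P^2(2m-\zeta_--\zeta_+)+O(\delta^2N)&&\text{for a.a. }t,\label{I2}\\
D+(1-r)H&=\delta P\zeta_-\zeta_++\eps\Xi+O(\delta^2N^2)&&\text{for all }t.\label{I3}
\end{align}
\end{lemma}

\begin{proof}
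The following observation is used twice. Let $v\in L^\infty(0,\infty;L^2(\Omega))$ satisfy
\begin{equation}
-v_t+Av=-\delta Pmb+R_e+O_{1/6}(\delta^2N),\qquad\text{where }R_e=O_{1/6}(\delta N)\text{ is even}.
\label{obs1}
\end{equation}
We represent $\Pi v$ by Duhamel's formula from $t=\infty$ and use \eqref{conv}, $Ab=b$, and $|P(\tau)-P(t)|\le C\delta|\tau-t|$. This gives
\begin{equation}
Av=-\delta P\zeta_+b+v_e+O_0(\delta^2N),\qquad\text{where }v_e=O_0(\delta N)\text{ is even and }\av{v_e}=0.
\label{obs2}
\end{equation}
Note that $\int_\omega v_e\dd x=0$.

{\em Step 1 - Proof of \eqref{I1}.} Let $L=A+F_y(Y)$. Differentiating \eqref{M1}, we get $LY_s=h'$ and $\av{Y_s}=1$. The function $q=p-PY_s$ has mean zero, and the adjoint equation becomes
\[
p_t=Aq+B,\qquad B=F_y(y)q+P\big[F_y(y)-F_y(Y)\big]Y_s+Ph'-\eps y.
\]
Hence $P'=\av B$ and
\begin{equation}
-q_t+Aq=-B+\av BY_s+PY_{ss}s'.
\label{q}
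\end{equation}
The right hand side has $L^2$ norm at most $C\delta(\|q\|+N)$. The number $\sup_t\|q\|_1/N$ is finite by \eqref{P}, so the absorption argument of Lemma \ref{Lstate} yields $q=O_1(\delta N)$. From \eqref{M2} and Lemma \ref{Lstate} we now obtain
\[
B=-2\delta Pbw_0+O_1(\delta^2N),\qquad PY_{ss}s'=-\delta Pmb+O_1(\delta^2N).
\]
As $bw_0$ is even, \eqref{q} has the form \eqref{obs1}, and \eqref{obs2} holds for $v=q$. Thus $p_t=O_0(\delta N)$ and, by \eqref{w0},
\[
\int_\omega p_t\dd x=-\delta P\zeta_+-\delta P(b,w_0)+O(\delta^2N)=\delta P(\zeta_--\zeta_+)+O(\delta^2N).
\]
Since $\psi'=(p,p_t)_\omega$ and $\|p-P\|\le C\delta$, this proves \eqref{I1} for a.a.\ $t$.

{\em Step 2 - Proof of \eqref{I2}.} The right hand side of $-p_t+Ap=\eps y-F_y(y)p$ is Lipschitz in time with values in $L^2(\Omega)$. Differentiating Duhamel's formula for $\Pi p$ and the equation for $P$, we see that $z=p_t$ belongs to $H^1(0,T;L^2(\Omega))$ for all $T$ and solves
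\[
-z_t+Az=Z:=\big(\eps-F_{yy}(y)p\big)y_t-F_y(y)z.
\]
We have $z,Z=O_0(\delta N)$, so \eqref{conv} gives $z=O_1(\delta N)$. By \eqref{M2} and \eqref{P}, $\eps-F_{yy}(y)p=2\delta Pb+O_1(\delta^2)$. Lemma \ref{Lstate} then yields
\[
Z=-\delta Pmb+2\delta Pb\,\partial_tw_0+O_{1/6}(\delta^2N).
\]
The second term is even, so \eqref{obs2} holds for $v=z$. Therefore $z_t=Az-Z=O_0(\delta N)$ and
\[
\int_\omega z_t\dd x=-\delta P\zeta_++\delta Pm-\delta P(b,\partial_tw_0)+O(\delta^2N)=\delta P(2m-\zeta_--\zeta_+)+O(\delta^2N).
\]
Now \eqref{I2} follows from $\psi''=\|z\|_\omega^2+(p,z_t)_\omega$ and $N\le1$. In particular $\psi'$ is Lipschitz, and \eqref{I1} extends to all $t$ by continuity.

{\em Step 3 - Proof of \eqref{I3}.} By \eqref{M1}, \eqref{M2}, and Taylor's formula,
\[
Ay+F(y)=h+Lw-\delta bw_0^2+O_0(\delta^2N^2).
\]
We test this with $p$. First, $(p,h)=\pi Ph$. Next, $bw_0^2$ is odd, so $(p,bw_0^2)=(p-P,bw_0^2)=O(\delta N^2)$. Finally, $(Y_s,Lw)=(h',w)=0$ because $\av w=0$. Using \eqref{obs2} for $q$ and the oddness of $w_0$, we get
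\[
(p,Lw)=(q,Lw)=(Aq,w_0)+O(\delta^2N^2)=\delta P\zeta_-\zeta_++O(\delta^2N^2).
\]
Multiplying \eqref{ham} by $\eps$, we arrive at
\[
\frac\eps2\|y\|^2-\pi Ph=\delta P\zeta_-\zeta_++\eps\Xi+O(\delta^2N^2).
\]
We have $\|y\|^2=\|Y\|^2+O(N)$, $r=P\|Y_s\|_\omega+O(\delta N)$, and $\eps+h\le\delta^2N$. So the left hand side equals $\frac\eps2\|Y\|^2-rH+O(\delta^2N^2)$. This proves \eqref{I3} for a.a.\ $t$, and by continuity for all $t$.
\end{proof}

\subsection{Structure of the optimal controls}

For $s\in[1/2,3]$, Taylor's formula and $h\big(s-h'(s)/(2\delta^4)\big)\ge0$ give Glaeser's inequality $h'(s)^2\le3\delta^4h(s)$. Hence
\begin{equation}
d(s)^2\le C\big(\eps+h(s)\big)\qquad\text{for }s\in[1/2,3].
\label{gl}
\end{equation}

\begin{lemma}\label{Lnobang}
We have $\|\varphi(t)\|_\omega\le\kappa$ for all $t$. Consequently $\eps=1/\kappa$ and $\Xi=0$.
\end{lemma}

\begin{proof}
Suppose not, and let $t_0$ be a maximum point of $\|\varphi\|_\omega$. Then $r(t_0)=1$ and $P(t_0)>1/2$. By Lemmas \ref{Lapriori} and \ref{Lshape}, we have $t_0>0$, $s(t_0)\in[1/2,3]$, and $m\ge\gamma_0/2$ a.e.\ near $t_0$. From $m\le\gamma_0$ and \eqref{slow} we get $N\le2(\gamma_0+d)$. At $t_0$, \eqref{I3} and \eqref{gl} give
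\[
h+\frac\delta2\zeta_-\zeta_+\le C\eps+C\delta^2(\gamma_0^2+\eps+h).
\]
Since $\eps\le\delta^2\gamma_0^2$, it follows that $h\le C\delta^2\gamma_0^2$, $\zeta_-\zeta_+\le C\delta\gamma_0^2$, and $N\le C\gamma_0$ at $t_0$. As $\psi'(t_0)=0$, \eqref{I1} yields $|\zeta_--\zeta_+|\le C\delta\gamma_0$. Hence $\zeta_-+\zeta_+\le C\sqrt\delta\,\gamma_0$ at $t_0$. By \eqref{I2} and the continuity of $P$, $\zeta_\pm$, and $N$, we get $\psi''\ge c\delta\gamma_0$ a.e.\ near $t_0$. This is impossible at an interior maximum.
\end{proof}

The functions $d$ and $D$ now depend only on the model and on $\kappa$. The same is true of
\[
\nu(s)=\sqrt{\max\{D(s),0\}/\delta},
\]
which is an approximate feedback law for the amplitude.

\begin{theorem}\label{Tlaw}
Consider a model with $\delta\le\delta_0$, and let $\K$ be as in Lemma \ref{Lapriori}. For large $\kappa$, every solution of \Pk{} satisfies, for a.a.\ $t$,
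\begin{align}
&m+|s'|+\|w\|\le C(\nu+d),\label{F1}\\
&\nu\le m\le2\nu\ \text{ and }\ \nu/2\le-s'\le\nu&&\text{if }D\ge\delta d^2,\label{F2}\\
&m=0&&\text{if }D\le-\delta d^2.\label{F3}
\end{align}
\end{theorem}

\begin{proof}
{\em Step 1 - Proof of \eqref{F1} and \eqref{F3}.} We have $m=0$ a.e.\ on $\{r<1\}$. On $\{r=1\}$ we have $P\ge1/2$, and $\psi'=\psi''=0$ a.e. Lemma \ref{Lthree} gives
\begin{equation}
\zeta_\pm=m+O(\delta N),\qquad D=\delta Pm^2+O(\delta^2N^2)\qquad\text{a.e. on }\{r=1\}.
\label{sing}
\end{equation}
Thus $m\le C\nu+C\sqrt\delta N$ a.e.\ in $(0,\infty)$. Taylor's formula, the bounds on $D'$ and $D''$, and \eqref{slow} yield
\[
|D(s(\tau))-D(s(t))|\le C\delta^2\e^{|t-\tau|/2}N(t)^2.
\]
Hence $\nu(s(\tau))\le\nu(s(t))+C\sqrt\delta\,\e^{|t-\tau|/4}N(t)$. Inserting these bounds and \eqref{slow} into the definition of $N$, we get $N\le C\nu+d+C\sqrt\delta N$. Therefore
\begin{equation}
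N\le C(\nu+d)\qquad\text{for all }t.
\label{Nb}
\end{equation}
This proves \eqref{F1}. If $D\le-\delta d^2$, then $\nu=0$ and $N\le Cd$. Since \eqref{sing} would give $D\ge-C\delta^2d^2$, we have $r<1$ at almost all such times. This proves \eqref{F3}.

{\em Step 2 - If $D\ge\delta d^2$ at time $t$, then $r(t)=1$.} At such a time $d\le\nu$, so $N\le C\nu$ by \eqref{Nb}. From \eqref{I3} we get $\nu^2\le\zeta_-\zeta_++C\delta\nu^2$. Since $\zeta_\pm\le\frac43N$, it follows that
\begin{equation}
\zeta_\pm(t)\ge cN(t)>0.
\label{zlow}
\end{equation}
In particular $t>0$. Suppose that $r(t)<1$, and let $(t_-,t_+)$ be the component of $\{\tau>0:r(\tau)<1\}$ that contains $t$. There $m=0$. By \eqref{zlow} we have $t_->0$ and $t_+<\infty$, so $r(t_\pm)=1$. Moreover,
\[
\zeta_\pm(t)\le\tfrac43\e^{-3|t-t_\pm|/4}N(t),
\]
and \eqref{zlow} shows that $t_+-t_-\le C$. On $(t_-,t_+)$ we therefore have $P\ge1/4$, $\zeta_\pm\ge cN(t)$, and $N\le CN(t)$. By \eqref{I2}, $\psi$ is strictly concave on this interval. Hence $r(t)>1$, a contradiction.

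{\em Step 3 - Proof of \eqref{F2}.} By Step 2, \eqref{sing} applies with $N\le C\nu$ and $P=\sqrt{2/\pi}+O(\delta)$. Thus $m=\big((\pi/2)^{1/4}+O(\delta)\big)\nu$, and Lemma \ref{Lstate} gives $-s'=m/2+O(\delta\nu)$. Since $1<(\pi/2)^{1/4}<2$, the claim follows.
\end{proof}

\begin{corollary}\label{Ctime}
In the situation of Theorem \ref{Tlaw} the following statements hold.

\noindent(i) Let $I\subset(0,3)$ be a compact interval on which $D\ge\delta d^2$. Up to a null set, $\{t:s(t)\in I\}$ is an interval contained in $S(u)$. Its length lies between $\int_I\nu^{-1}\dd s$ and $2\int_I\nu^{-1}\dd s$.

\noindent(ii) For a.a.\ $t\in S(u)$ we have $s(t)\in[1/2,3]$ and $h(s(t))\le C/\kappa$.

\noindent(iii) We have $c(\delta\kappa)^{-1/2}\le\|u\|_{L^\infty(\omega\times(0,\infty))}\le C(\delta\kappa)^{-1/2}$.
\end{corollary}

\begin{proof}
(i) Let $\Theta(t)=\int_{I\cap(0,s(t))}\nu^{-1}\dd s$. This Lipschitz function starts at $\int_I\nu^{-1}\dd s$ and vanishes for large $t$. By \eqref{F2}, $-1\le\Theta'\le-1/2$ and $m>0$ a.e.\ on $\{s\in I\}$, while $\Theta'=0$ elsewhere. This gives the bounds on the measure. As $\Theta$ is monotone, the times at which $s$ lies in the interior of $I$ form an interval.

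(ii) The first assertion follows from Lemma \ref{Lapriori}. By \eqref{F3} and \eqref{gl}, $C\eps-h\ge D>-C\delta(\eps+h)$ a.e.\ on $S(u)$, which gives the second.

(iii) By \eqref{shape}, $m\le\|u(t)\|_{L^\infty(\omega)}\le2m$. We always have $\nu\le C\sqrt{\eps/\delta}$, and $d\le C\sqrt\eps$ on $S(u)$ by (ii) and \eqref{gl}. So \eqref{F1} gives the upper bound. At $s=1$ we have $h=h'=0$, so $D>\eps>\delta d^2$. These inequalities persist on an interval around $1$. The lower bound follows from (i) and \eqref{F2}.
\end{proof}

\section{Lower Bounds for Problem \Pk}

We keep $\Omega=(0,\pi)$, $\omega=(0,\pi/2)$, and $g=y_d=0$, but now $\K$ is an arbitrary set of the form \eqref{ball} or \eqref{box}. By autonomous data we mean a constant $a>0$, a function $f\in C^\infty(\bar\Omega\times\mathbb R)$, and $y_0\in C^\infty(\bar\Omega)$ such that (A) holds.

The smallness of $\K$ required in Lemma \ref{Lapriori} is removed by scaling. For $\Lambda>0$, the substitution
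\begin{equation}
(f,\ y_0,\ \K,\ \kappa,\ u,\ y)\ \longmapsto\ \big(\Lambda f(x,\cdot/\Lambda),\ \Lambda y_0,\ \Lambda\K,\ \Lambda\kappa,\ \Lambda u,\ \Lambda y\big)
\label{scale}
\end{equation}
preserves (A) and the state equation, and multiplies the cost by $\Lambda^2$. It maps the solutions of one problem onto those of the other and leaves $S(u)$ unchanged. In both proofs below we first construct a model. We then choose $\Lambda=2^{l_0}$ so large that Lemma \ref{Lapriori} applies to $\K/\Lambda$, work with this smaller set, and apply \eqref{scale} at the end.

For $s\ge1/2$ we write \eqref{D} as
\begin{equation}
D(s)=\frac12\|Y(\cdot,s)\|^2\Big(\frac1\kappa-\eta(s)\Big),\qquad\eta(s)=\frac{2\pi h(s)}{\|Y(\cdot,s)\|^2\,\|Y_s(\cdot,s)\|_\omega}.
\label{eta}
\end{equation}

\subsection{Cubic nonlinearities}

\begin{theorem}\label{Tcubic}
Let $k\ge4$ be even. There are autonomous data with $f(x,y)=a_1y+a_2(x)y^2+a_3(x)y^3$, where $a_1>0$ is constant and $a_2$, $a_3$ are trigonometric polynomials with $a_3>0$, such that for large $\kappa$ every solution $u$ of \Pk{} satisfies
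\begin{align}
&c_*\kappa^{\frac12-\frac1k}\le|S(u)|\le C_*\kappa^{\frac12-\frac1k},\label{cub}\\
&c_*\kappa^{-\frac12}\le\|u\|_{L^\infty(\omega\times(0,\infty))}\le C_*\kappa^{-\frac12}.\label{amp}
\end{align}
The constants $c_*,C_*>0$ do not depend on $\kappa$ or $u$.
\end{theorem}

\begin{proof}
{\em Step 1 - A cubic model in which $h$ has a zero of order $k$.} For $\mu\in\mathbb R$ and $\mathbf c=(c_0,\dots,c_{k-1})\in\mathbb R^k$ let
\[
F(x,y)=F_0(x,y)+\mu\big(y+b_{\mathbf c}(x)y^2+y^3\big),\qquad b_{\mathbf c}(x)=\sum_{l=0}^{k-1}c_l\delta^{-l}\cos lx.
\]
We perform a Lyapunov--Schmidt reduction, that is, we solve $\Pi(AY+F(Y))=0$ with $\av Y=s$ and Neumann conditions. For $\mu=0$ a solution is $Y_0$. The linearization $v\mapsto Av+\Pi(\partial_yF_0(Y_0)v)$ is invertible on functions of mean zero, because $|\partial_yF_0(Y_0)|\le C\delta<1$. For $s\in[0,4]$, bounded $\mathbf c$, and small $|\mu|$, the implicit function theorem in $C^2(\bar\Omega)$ gives a locally unique solution $Y$ near $Y_0$. It is smooth in $(x,s,\mu,\mathbf c)$, the smoothness in $x$ coming from the equation. By uniqueness $Y(\cdot,0)=0$. So \eqref{M1} holds with $h=\av{F(Y)}$.

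Since $h=0$ for $\mu=0$, we have $h=\mu h_{\mu,\mathbf c}$, where $h_{\mu,\mathbf c}(s)$ is smooth in all variables and vanishes at $s=0$. We differentiate \eqref{M1} in $\mu$ and test with $\partial_sY_0$, which has mean one and lies in the kernel of $A+\partial_yF_0(Y_0)$. This gives
\[
h_{0,\mathbf c}(s)=\frac{\mathrm d}{\mathrm ds}\Big\langle\frac{Y_0^2}2+b_{\mathbf c}\frac{Y_0^3}3+\frac{Y_0^4}4\Big\rangle.
\]
By \eqref{base},
\[
Y_0^3=\sum_{i\ge0}\binom{i+2}2(\delta\cos x)^i\Big(\frac s{\sqrt{1+\delta^2s^2}}\Big)^{i+3}.
\]
The mean $\av{\cos lx\,\cos^ix}$ vanishes for $i<l$ and equals $2^{-l}$ for $i=l$. Hence, as $\delta\to0$,
\[
h_{0,\mathbf c}(s)\to s+s^3+\sum_{l=0}^{k-1}2^{-l}\binom{l+3}3c_ls^{l+2}\qquad\text{in }C^{k+1}([0,4]),
\]
locally uniformly in $\mathbf c$. As $k$ is even, the limit equals $s(s-1)^k$ for a suitable $\mathbf c^*$.

Consider the $k$ equations
\begin{equation}
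h_{\mu,\mathbf c}^{(i)}(1)=0,\qquad i=0,\dots,k-1.
\label{jet}
\end{equation}
For $\mu=0$ they are affine in $\mathbf c$. Their matrix has an invertible limit as $\delta\to0$, since $s^2$ times a nonzero polynomial of degree less than $k$ cannot vanish to order $k$ at $1$. So for small $\delta$ they have a solution, which tends to $\mathbf c^*$. We fix $\delta\le\delta_0$ so small that the matrix is invertible and $|h_{0,\mathbf c}^{(k+1)}/(k+1)!-1|\le1/4$ on $[0,4]$ for this solution.

The implicit function theorem now gives a solution $\mathbf c(\mu)$ of \eqref{jet} for small $\mu>0$. By the remainder formula of Hermite interpolation,
\[
h(s)=\mu\,s(s-1)^k\,\tilde h(s),\qquad\text{with }\tilde h\text{ smooth and }\tfrac12\le\tilde h\le2\text{ on }[0,4].
\]
For small $\mu$, \eqref{M2} and \eqref{M3} hold. Set $a=\mu/2$ and $f=F-ay$. Then $f$ is a cubic polynomial with $f_y(x,0)=\mu/2$ and leading coefficient at least $\mu$. It satisfies the conditions in (A), with $\hat f$ a multiple of $y^3$. We have thus constructed a model, and \eqref{amp} follows from Corollary \ref{Ctime}(iii).

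{\em Step 2 - Proof of \eqref{cub}.} Near $s=1$ there is a smooth coordinate $\varsigma=\varsigma(s)$, independent of $\kappa$, such that $\eta=\varsigma^k$. Let $\xi=\kappa^{-1/k}$. By Corollary \ref{Ctime}(ii) there is $K_1\ge2$, independent of $\kappa$, such that $s(t)\in U=\{|\varsigma|\le K_1\xi\}$ for a.a.\ $t\in S(u)$. On $U$, the function $D$ has the sign of $\xi-|\varsigma|$, and
\[
d\le C_*\xi^{k-1},\qquad c_*\xi^{k-1}\big|\xi-|\varsigma|\big|\le|D|\le C_*\xi^{k-1}\big|\xi-|\varsigma|\big|.
\]
Hence there is $K_2$, independent of $\kappa$, such that $|D|\ge\delta d^2$ at all points of $U$ with $|\xi-|\varsigma||\ge K_2\xi^{k-1}$. Set
\[
I=\{|\varsigma|\le\xi-K_2\xi^{k-1}\},\qquad I_\pm=\{|\varsigma\mp\xi|\le K_2\xi^{k-1}\},
\]
and note that $\xi^{k-1}=o(\xi)$. By \eqref{F3}, $s(t)\in I\cup I_+\cup I_-$ for a.a.\ $t\in S(u)$.

By Corollary \ref{Ctime}(i), the control is active while $s\in I$. Up to constant factors, the duration of this phase is
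\[
\int_I\frac{\mathrm d\varsigma}{\sqrt{\xi^{k-1}(\xi-|\varsigma|)}}=(4+o(1))\,\xi^{1-k/2}=(4+o(1))\,\kappa^{\frac12-\frac1k}.
\]
It remains to bound the time spent in $I_\pm$. On these intervals $h\ge c_*\xi^k$ and $\nu+d\le C_*\xi^{k-1}$. Let $t'$ and $t''$ be the first and last times at which $s\in I_+$. By \eqref{V} and \eqref{shape}, $V'\le-h/2\le0$ a.e. Using $\|w\|\le CN$ and \eqref{Nb} at $t'$, we get
\[
c_*\xi^k\,|\{t:s(t)\in I_+\}|\le V(t')-V(t'')\le|I_+|+C_V\delta\|w(t')\|\le C_*\xi^{k-1}.
\]
The same holds for $I_-$. These two intervals therefore contribute at most $C_*\xi^{-1}$, and $\xi^{-1}\le\xi^{1-k/2}$ because $k\ge4$. Finally, \eqref{scale} preserves the form of $f$ and changes only the constants.
\end{proof}

\subsection{Sharpness of the integral test}

\begin{theorem}\label{Tsmooth}
Let $\rho:[1,\infty)\to(0,\infty)$ be nondecreasing and satisfy \eqref{test}. There are autonomous data with the following properties.

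\noindent(i) For large $\kappa$, every solution $u$ of \Pk{} satisfies $T(u)\ge\rho(\kappa)$, $|S(u)|\ge c_*\sqrt\kappa$, and \eqref{amp}.

\noindent(ii) There is a sequence $\kappa_i=2^i+O(1)$ such that, for large $i$ and every solution $u$ for $\kappa=\kappa_i$, the set $S(u)$ contains an interval of length $\rho(\kappa_i)$, up to a null set.
\end{theorem}

\begin{proof}
{\em Step 1 - Construction of the model.} By \eqref{test}, the sequence $2^{-i}\rho(2^i)$ is summable. Choose a positive summable sequence $(e_i)$ with $2^ie_i/\rho(2^i)\to\infty$, and set $\ell_i=i^{-2}+\sum_{l\ge0}2^{-l}e_{i+l}$ for $i\ge1$. Then $(\ell_i)$ is summable and
\begin{equation}
\lim_{i\to\infty}\frac{2^i\ell_i}{\rho(2^{i+l})}=\infty\qquad\text{for every fixed }l\ge0.
\label{len}
\end{equation}
Let $\vartheta\in C^\infty(\mathbb R)$ vanish on $(-\infty,0]$, be positive on $(0,\infty)$, and equal $1$ on $[1,\infty)$. With $s_i=2+2\sum_{l>i}\ell_l$ we define the staircase
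\[
\eta_0(s)=\sum_{i\ge i_0}2^{-i-1}\vartheta\Big(\frac{s-s_i}{\ell_i}\Big).
\]
Since $\ell_i\ge i^{-2}$, the series converges uniformly with all its derivatives, and $\|\eta_0\|_{C^3}\to0$ as $i_0\to\infty$. We have $\eta_0=0$ on $(-\infty,2]$ and $\eta_0>0$ on $(2,\infty)$. For $i\ge i_0$,
\[
\eta_0=2^{-i}\quad\text{on }I_i=[s_i+\ell_i,s_i+2\ell_i].
\]
For $|s|\le7$ let
\[
h(s)=\mu\,s\,\vartheta(1-s)+\frac1{2\pi}\|Y_0(\cdot,s)\|^2\,\|\partial_sY_0(\cdot,s)\|_\omega\,\eta_0(s).
\]
Fix $\delta\le\delta_0$ so small that $Y_0(x,\cdot)$ has a smooth inverse $\mathfrak s(x,\cdot):[-6,6]\to[-7,7]$. Take $\chi\in C_c^\infty(-6,6)$ with $\chi=1$ on $[-5,5]$, and set $Y=Y_0$ and
\[
F(x,y)=\chi(y)\big[F_0(x,y)+h(\mathfrak s(x,y))\big]+(1-\chi(y))y^3.
\]
Then \eqref{M1} holds. If $\mu>0$ is small and $i_0$ is large, \eqref{M2} and \eqref{M3} hold as well, and $I_i\subset(2,3)$ for $i\ge i_0$. With $a=\mu/2$, the function $f=F-ay$ satisfies $f(x,0)=0$, $f_y(x,0)=\mu/2$, and $f=y^3-ay$ for $|y|\ge6$. So we have a model, and $\eta=\eta_0$ on $[1,4]$.

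{\em Step 2 - Proof of (i).} Estimate \eqref{amp} is Corollary \ref{Ctime}(iii). On $[1,2]$ we have $d=\delta^{-2}\kappa^{-1}$ and $1/\kappa\le D\le C/\kappa$. By Corollary \ref{Ctime}(i), the control is active while $s\in[1,2]$, and this lasts at least $c\sqrt{\delta\kappa}$.

There is an absolute constant $K_3$ such that
\begin{equation}
d\le K_3\delta^{-2}2^{-i}\quad\text{on }I_i\quad\text{whenever }\kappa\ge2^{i-1}.
\label{dI}
\end{equation}
Let $2^i\le\kappa<2^{i+1}$. By \eqref{eta}, $\nu=0$ on $I_i$. Thus \eqref{F1} gives $|s'|\le C\delta^{-2}2^{-i}$ while $s\in I_i$. The function $s$ must cross $I_i$ before it reaches $[1,2]$, where the control is active. Hence $T(u)\ge c\delta^22^i\ell_i$. By \eqref{len}, for large $i$ this exceeds $\rho(2^{i+1+l_0})\ge\rho(\Lambda\kappa)$. After the scaling \eqref{scale} we obtain (i).

{\em Step 3 - Proof of (ii).} Define $\tilde\kappa_i$ by
\[
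\frac1{\tilde\kappa_i}=2^{-i}+K_3^2\delta^{-3}4^{-i}.
\]
Then $\tilde\kappa_i=2^i+O(1)$, with a constant depending on $\delta$, and $2^{i-1}\le\tilde\kappa_i\le2^i$ for large $i$. Let $\kappa=\tilde\kappa_i$. On $I_i$ we have $1\le\frac12\|Y\|^2\le C$, so \eqref{eta} and \eqref{dI} give
\[
D\ge K_3^2\delta^{-3}4^{-i}\ge\delta d^2,\qquad\nu\le C\delta^{-2}2^{-i}.
\]
By Corollary \ref{Ctime}(i), the control is active on an interval of length at least $c\delta^22^i\ell_i$. For large $i$ this exceeds $\rho(\Lambda\tilde\kappa_i)$, again by \eqref{len}. After scaling, (ii) holds with $\kappa_i=\Lambda\tilde\kappa_{i-l_0}$.
\end{proof}

\begin{corollary}
For a nondecreasing function $\rho:[1,\infty)\to(0,\infty)$ the following statements are equivalent. In (b) and (c), all data of \Pk{} are free, subject to (A).

\noindent(a) Condition \eqref{test} holds.

\noindent(b) There are data such that, for every large $\kappa$, some solution of \Pk{} has $T(u)\ge\rho(\kappa)$.

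\noindent(c) There are data and a sequence $\kappa_i=2^i+O(1)$ such that, for every large $i$, some solution for $\kappa=\kappa_i$ has $|S(u)|\ge\rho(\kappa_i)$.
\end{corollary}

\begin{proof}
By Theorem \ref{Tsmooth}, (a) implies (b) and (c). If (b) or (c) holds, let $\rho_0$ be the function given by Theorem \ref{Tupper} for those data. Then $\rho(2^{i-1})\le\rho_0(2^{i+1})$ for large $i$. Hence $\sum_i2^{-i}\rho(2^i)<\infty$, which is equivalent to \eqref{test}.
\end{proof}

\begin{remark}
1) In the examples, the control constraint is inactive for large $\kappa$, and $\|\varphi(t)\|_\omega=\kappa$ a.e.\ on $S(u)$. The whole active set thus lies in the case left undecided by the sparsity relations of \cite[Section 5]{CK22}.

\noindent 2) Sections 3 and 4 use optimality only through \eqref{adj}--\eqref{minp}. Theorems \ref{Tcubic} and \ref{Tsmooth} therefore hold for all feasible controls that satisfy these first order conditions.

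\noindent 3) In every model, $Y(\cdot,1)$ is a steady state whose linearization has $Y_s(\cdot,1)$ in its kernel. We make no claim about generic nonlinearities, or about those independent of $x$. We also leave open whether, for autonomous data, $|S(u)|/\sqrt\kappa$ can tend to infinity as $\kappa\to\infty$ through all values, and not only along a sequence.
\end{remark}

\end{document}
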